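\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Stability of Transmitter Cooperation in MIMO Multiple Access Channels: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transmitters on a multiple access channel gain by signaling jointly, but their cooperation is stable only if the sum rate can be divided so that no coalition prefers to leave. Yerramalli, Jain and Mitra classified stability at low and high SNR for single user decoding (SUD) and successive interference cancellation (SIC) receivers. This paper gives short direct proofs of the valid parts of their classification and shows that one part is false. At low SNR, a single explicit allocation is stable for both receivers, with exact utilities and with either sum or per-antenna power constraints. At high SNR, adding four inequalities shows that SIC can be unstable, for any fixed decoding order and any time sharing. Equal division is stable for the approximate time sharing utility of those authors. Their claim that SUD is always stable at high SNR holds for one receive antenna. For two or more, a three-user example refutes it under rational and merging expectations. The claim does hold when the joint channel matrix has full column rank and the users do not split into two groups with orthogonal channels.
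\end{abstract}

\section{Introduction}
\label{sec:intro}
Wireless transmitters (TXs) that serve a common receiver (RX) can raise their total rate by acting as one antenna array. If the TXs have different owners, a higher total is not enough to keep them together. Each group of owners will compare its share with the rate it could obtain by leaving. The divisions that survive all such comparisons form the \emph{core} of a cooperative game, and cooperation is \emph{stable} when the core is nonempty.

Several models of this game have been studied for the multiple access channel (MAC). In \cite{La} and \cite{Mathur}, a departing coalition expects to be jammed by the remaining users. Other games arising from the MAC are surveyed in \cite{Madiman}, and noise thresholds for stability in an interference channel are derived in \cite{Mochaourab}. Yerramalli, Jain and Mitra \cite{YJM} let the remaining users go on transmitting for their own benefit, which gives a game in \emph{partition form}. Their main result, Theorems 2--6 and Table I of \cite{YJM}, classifies stability by receiver and SNR. Its positive parts are obtained by inserting asymptotic utilities into the Bondareva--Shapley criterion. We know of no other proof of the classification and of no earlier correction to it.

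\emph{The contribution of this paper is to prove the valid parts of this classification directly, by writing down a stable allocation or adding a few core constraints.} The Bondareva--Shapley theorem is not needed, and no result of \cite{YJM} is used. Table~\ref{table:summary} compares the conclusions. Theorems 1--6 below correspond to the theorems with the same numbers in the arXiv version of \cite{YJM}.

\begin{table}[ht]
\centering
\caption{Summary of results. SP = sum power constraint, PP = per-antenna power constraint, $M$ = number of RX antennas. The last column holds for both SP and PP.}
\label{table:summary}
\begin{tabular}{|p{2.7cm}|l|p{3.9cm}|p{6.3cm}|}
\hline
Receiver & SNR & Core according to \cite{YJM} & Proved here \\ \hline\hline
SUD and all SIC & low & Nonempty for SP & Nonempty for exact utilities (Thms.~\ref{thm:low}, \ref{thm:lowSUD}) \\ \hline
SIC, fixed order & high & Empty in general & Empty for four identical users (Thm.~\ref{thm:empty}) \\ \hline
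SIC, equal time sharing & high & Nonempty for an approximate utility & Nonempty for that utility (Thm.~\ref{thm:share}); can be empty for the exact one (Thm.~\ref{thm:empty}) \\ \hline
SUD & high & Nonempty & Nonempty if $M=1$ (Thm.~\ref{thm:highSUD}); the r-core can be empty for every $M\geq 2$ (Thm.~\ref{thm:counter}) \\ \hline
\end{tabular}
\end{table}

One entry cannot be proved at full strength, because it is false. The argument for \cite[Thm.~5]{YJM} asserts that the SUD utility of a departing coalition stays bounded as the noise vanishes. With several RX antennas, competing coalitions can occupy different spatial directions, and then their utilities are unbounded. We prove the conclusion under the boundedness premise and for two explicit classes of channels, and we give counterexamples to the general statement. The other entries are obtained in full. We also settle two questions left open in \cite{YJM}: cooperation is stable at low SNR under per-antenna constraints, and time sharing does not guarantee stability at high SNR for the exact utilities.

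The tools are classical. Paying players for their resources at dual prices is Owen's method \cite{Owen}. It is applied to wireless providers in \cite{Singh} and to conic programs in \cite{Martinez}. We combine it with the water-filling bound \cite{Telatar}, the dual variables for per-antenna constraints \cite{YuLan,Vu}, and Jensen's trace inequality for contractions \cite{Petz,BrownKosaki}, whose short matrix proof is included. The description of SUD equilibria comes from \cite{Yu}.

Section~\ref{sec:prelims} recalls the cores and Section~\ref{sec:model} the signal model. Sections~\ref{sec:SIC} and \ref{sec:SUD} treat the SIC and SUD receivers, and Section~\ref{sec:conclusions} concludes.

\section{Cooperative Game Theory - Preliminaries}
\label{sec:prelims}
Let $\K=\{1,\dots,K\}$, $K\geq2$, be the set of users. A coalition $S$ in a partition $T$ of $\K$ earns a utility $v(S;T)$, and the grand coalition (GC) $\K$ earns $V$. For $x\in\mathbb{R}^K$, write $x(S)=\sum_{k\in S}x_k$. A core is the solution set of
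\begin{equation}
x(\K)=V,\qquad x(S)\geq v(S)\quad\text{for all }\emptyset\neq S\subsetneq\K,
\label{e:core}
\end{equation}
where $v(S)$ is the utility of $S$ in the partition that it expects after leaving \cite{Hafalir}. In the \emph{r-core} (rational expectations), the outsiders form a partition that maximizes their total utility. In the \emph{m-core} they merge, in the \emph{s-core} they are singletons, and in the \emph{c-core} they form the partition that is worst for $S$.

Our utilities arise at a Nash equilibrium (NE) of a game between the coalitions in $T$. The following notion handles all four cores and all equilibria at once.

\begin{mydef}
An allocation $x$ is \emph{strongly stable} if $x(\K)=V$ and $x(S)\geq v(S;T)$ for every partition $T$, every $S\in T$ and every NE.
\end{mydef}

For emptiness, note that a coalition $\K\setminus\{k\}$ leaves only one outsider, so its constraint is the same in all four cores. Adding these $K$ constraints shows that \emph{all four cores are empty if}
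\begin{equation}
\sum_{k=1}^K v(\K\setminus\{k\})>(K-1)V.
\label{e:test}
\end{equation}

\section{Signal Model}
\label{sec:model}
The model is that of \cite{YJM}. User $k$ has $n_k$ antennas and a channel matrix $G_k\in\mathbb{C}^{M\times n_k}$, and the noise covariance is $N_0I$. Put $\gamma=1/N_0$, $H_S=[G_k]_{k\in S}$ and $H=H_\K$, and assume $H\neq0$. Logarithms are natural, $\|\cdot\|$ is the spectral norm, and $\dagger$ is the conjugate transpose.

A coalition $S$ chooses a transmit covariance $Q\succeq0$ subject to one of two constraints.
\begin{itemize}
\item \emph{Sum power (SP):} $\Tr Q\leq P_S=\sum_{k\in S}P_k$.
\item \emph{Per-antenna power (PP):} the diagonal entry of $Q$ for antenna $j$ of user $k$ is at most $P_{k,j}$. Here we set $P_k=\sum_jP_{k,j}$, so that PP implies SP.
\end{itemize}
All budgets are positive. Each theorem below holds for both constraints.

The received covariances $H_SQH_S^\dagger$ available to $S$ form a compact convex set $\A_S$. A received covariance $A$, decoded against interference with covariance $B$, yields the rate
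\[
R(A,B)=\log\frac{\det(N_0I+B+A)}{\det(N_0I+B)}
=\log\det\bigl(I+A^{1/2}(N_0I+B)^{-1}A^{1/2}\bigr).
\]
The first expression is strictly concave in $A$, and the second is nonincreasing in $B$. Let $C(S)=\max_{A\in\A_S}R(A,0)$ be the capacity of $S$ without interference, so that $V=C(\K)$. Interference cannot help, and the GC can imitate any coalition. Hence, for every receiver,
\begin{equation}
v(S;T)\leq C(S)\leq V.
\label{e:basic}
\end{equation}

\section{TX Cooperation Game with an SIC Receiver}
\label{sec:SIC}
The RX announces an order of the users. As in \cite[Sec.~IV-B]{YJM}, a coalition is decoded at the position of its last member. It earns $R(A_S,B)$, where $A_S\in\A_S$ is its received covariance and $B$ is the sum of the received covariances decoded later. With time sharing, the order is drawn from a fixed distribution, the coalitions choose covariances for each order, and utilities are averaged.

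\subsection{Non-cooperative game between TXs}
\begin{thm}
\label{thm:unique}
For each partition and decoding order, an NE exists and the NE utilities are unique.
\end{thm}
\begin{IEEEproof}
The coalition decoded last maximizes the strictly concave function $R(\cdot,0)$ over a compact convex set, which determines its received covariance. Once the covariances decoded after $S$ are determined, with sum $B$, the coalition $S$ maximizes $R(\cdot,B)$, which determines $A_S$. Backward induction therefore gives exactly one equilibrium profile of received covariances.
\end{IEEEproof}

\subsection{TX Cooperation - Stability}
The low SNR argument of \cite{YJM} replaces the SP utility by its linear term $\gamma\|H_S\|^2P_S$ and shows that the resulting game has a nonempty core. That step takes one line.

\begin{prop}
\label{prop:linear}
The allocation $x_k=\gamma\|H\|^2P_k$ is in the core of the game $S\mapsto\gamma\|H_S\|^2P_S$.
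\end{prop}
\begin{IEEEproof}
Since $\|H_S\|\leq\|H\|$, we have $x(S)\geq\gamma\|H_S\|^2P_S$, with equality for $S=\K$.
\end{IEEEproof}

This does not settle the exact game. If $\|H_S\|=\|H\|$ for some $S\neq\K$, there is no slack to absorb the error of approximation. The next proof makes no approximation. It pays each user once for its power and once for its channel.

\begin{thm}
\label{thm:low}
Suppose that the optimal received covariance of the GC is at most $N_0I$, as is the case whenever $N_0\geq\|H\|^2P_\K$. Then there is an allocation with $x(\K)=V$ and $x(S)\geq C(S)$ for all $S$. It is strongly stable for every decoding order and every time sharing.
\end{thm}
\begin{IEEEproof}
Rescale the channels so that $N_0=1$. Under PP, delete the zero columns of $H$, which changes no utility. Let $\hat Q$ be optimal for the GC and put $Z=I+H\hat QH^\dagger$. Then $I\preceq Z\preceq2I$ and $V=\log\det Z$.

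\emph{Prices.} Since the budgets are positive, the Karush--Kuhn--Tucker conditions hold at $\hat Q$ \cite[Ch.~5]{Boyd}. They give a diagonal matrix $D$ of power prices, equal to $\mu I$ under SP, such that
\begin{equation}
H^\dagger Z^{-1}H\preceq D,\qquad
p(\K)=\Tr(H^\dagger Z^{-1}H\hat Q)=\Tr(I-Z^{-1}).
\label{e:kkt}
\end{equation}
Here $p_k$ is the value of the budget of user $k$, namely $\mu P_k$ under SP and $\sum_jD_{(k,j),(k,j)}P_{k,j}$ under PP. The first relation forces $D\succ0$. It also says that
\[
Y=[Y_1,\dots,Y_K]=Z^{-1/2}HD^{-1/2}\quad\text{satisfies}\quad\|Y\|\leq1.
\]
The profit from a scalar channel of gain $w$, when power has unit price, is
\[
\varphi(w)=\max_{q\geq0}\,\{\log(1+wq)-q\}=
\begin{cases}0,&0\leq w\leq1,\\ \log w-1+1/w,&w\geq1.\end{cases}
\]
Its derivative $(w-1)^+/w^2$ is nondecreasing up to $w=2$, so $\varphi$ is convex on $[0,2]$. Define
\begin{equation}
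x_k=p_k+\Tr\bigl(Y_k^\dagger\varphi(Z)Y_k\bigr).
\label{e:alloc}
\end{equation}

\emph{The GC can pay.} By (\ref{e:kkt}), $YY^\dagger\preceq I$ and $\varphi(Z)\succeq0$,
\[
x(\K)\leq\Tr\bigl(I-Z^{-1}+\varphi(Z)\bigr)=\log\det Z=V.
\]

\emph{No coalition does better.} Let $Q$ be feasible for $S$, and let $D_S$ and $Y_S$ be the blocks of $D$ and $Y$ belonging to $S$. Choose an orthonormal eigenbasis $(u_i)$, with eigenvalues $w_i$, of
\[
W=D_S^{-1/2}H_S^\dagger H_SD_S^{-1/2}=Y_S^\dagger ZY_S .
\]
Put $\tilde Q=D_S^{1/2}QD_S^{1/2}$ and $q_i=u_i^\dagger\tilde Qu_i$, so that $\sum_iq_i=\Tr(D_SQ)\leq p(S)$. The vector $y_i=Y_Su_i$ has norm at most $1$. Hence $w_i=y_i^\dagger Zy_i$ is a weighted average of the eigenvalues of $Z$ and of $0$, the latter with weight $1-\|y_i\|^2$. As $\varphi(0)=0$, Jensen's inequality gives $\varphi(w_i)\leq y_i^\dagger\varphi(Z)y_i$. Hadamard's inequality in the basis $(u_i)$ now yields
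\begin{align*}
\log\det(I+H_SQH_S^\dagger)&=\log\det(I+W^{1/2}\tilde QW^{1/2})\leq\sum_i\log(1+w_iq_i)\\
&\leq\sum_i\bigl(q_i+\varphi(w_i)\bigr)\leq p(S)+\Tr\bigl(Y_S^\dagger\varphi(Z)Y_S\bigr)=x(S).
\end{align*}
Thus $x(S)\geq C(S)$. Taking $S=\K$ gives $x(\K)=V$, and (\ref{e:basic}) gives strong stability.
\end{IEEEproof}

At high SNR, instability is established in \cite[Thm.~3]{YJM} by an example with $N_0=1$, whose verification is left to the reader. Test (\ref{e:test}) verifies the same example for all $N_0\leq1$.

\begin{thm}
\label{thm:empty}
Let $K=4$, $M=1$, and let each user have one antenna, unit gain and unit power. If $N_0\leq1$, all four cores are empty, for every decoding order and every time sharing.
\end{thm}
\begin{IEEEproof}
A coalition of size $s$ delivers power $s^2$, so $V=\log(1+16\gamma)$. In any order, three of the four triples contain the last user and earn $\log(1+9\gamma)$. The remaining triple faces unit interference and earns $\log\frac{1+10\gamma}{1+\gamma}$. The left side of (\ref{e:test}) is thus independent of the order, and time sharing does not change it. Inequality (\ref{e:test}) holds because, for $\gamma\geq1$,
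\[
(1+9\gamma)^3(1+10\gamma)-(1+16\gamma)^3(1+\gamma)=3194\gamma^4-1705\gamma^3-303\gamma^2-12\gamma>0.
\]
\end{IEEEproof}

\subsection{SIC receiver with time sharing}
When all orders are equally likely, $S$ is decoded last with probability $|S|/K$. The high SNR approximation of \cite[Thm.~4]{YJM} keeps only this contribution, and so uses the utility $\tilde v(S)=\frac{|S|}{K}C(S)$.

\begin{thm}
\label{thm:share}
At every SNR, the equal division $x_k=V/K$ is in the core of $\tilde v$.
\end{thm}
\begin{IEEEproof}
By (\ref{e:basic}), $x(S)=\frac{|S|}{K}V\geq\tilde v(S)$, with equality for $S=\K$.
\end{IEEEproof}

\emph{Discussion:} Theorem~\ref{thm:empty} shows that $\tilde v$ cannot be replaced here by the exact utility. In that example the discarded terms are bounded, but they are large enough to empty the core.

\section{TX Cooperation Game with an SUD Receiver}
\label{sec:SUD}
Each coalition $S$ now earns $R(A_S,B)$, where $B$ is the sum of the received covariances of all other coalitions.

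\subsection{Non-cooperative game between TXs}
The following fact underlies iterative water-filling \cite{Yu}. We need it only for Theorem~\ref{thm:counter} and Proposition~\ref{prop:rank}, and to know that equilibria exist.

\begin{lemma}
\label{lem:NE}
For a partition $T$, put $Z=N_0I+\sum_{S\in T}A_S$. The equilibria are exactly the profiles that maximize $\log\det Z$. They exist, and they all have the same $Z$. A profile is an NE if and only if each $A_S$ maximizes $\Tr(Z^{-1}A)$ over $A\in\A_S$.
\end{lemma}
\begin{IEEEproof}
The utility of $S$ differs from $\log\det Z$ by a term that $S$ does not control. By concavity, the trace condition characterizes its best responses. Taken over all $S$, the same conditions characterize the maximizers of $\log\det Z$ on $\prod_S\A_S$. Compactness gives existence, and strict concavity gives uniqueness of $Z$.
\end{IEEEproof}

Under SP, the trace condition holds when each coalition spends all its power in the top eigenspace of $H_S^\dagger Z^{-1}H_S$. An SP equilibrium that satisfies the PP constraints is also a PP equilibrium.

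\subsection{TX Cooperation - Stability}
\begin{thm}
\label{thm:highSUD}
Suppose that either (a) the NE utilities of all coalitions $S\neq\K$ stay bounded as $N_0\to0$, or (b) $M=1$. Then a strongly stable allocation exists for all sufficiently small $N_0$.
\end{thm}
\begin{IEEEproof}
As $N_0\to0$ we have $V\to\infty$, so in case (a) the equal division works.

In case (b), divide $V$ equally among the set $\K_+$ of users with $G_k\neq0$. A coalition containing $\K_+$ is paid $V$, and one disjoint from $\K_+$ earns nothing. Any other coalition is paid at least $V/K$ and omits a member of $\K_+$. Since $M=1$, every coalition maximizes its received power at an NE. The interference is therefore at least $b=\min_{k\in\K_+}\max\A_{\{k\}}>0$, and the utility is at most the constant $\log(1+\max\A_\K/b)$.
\end{IEEEproof}

\begin{thm}
\label{thm:lowSUD}
Under the hypothesis of Theorem~\ref{thm:low}, the allocation (\ref{e:alloc}) is strongly stable for SUD.
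\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:low} and (\ref{e:basic}), $x(\K)=V$ and $x(S)\geq C(S)\geq v(S;T)$.
\end{IEEEproof}

In \cite[Thm.~5]{YJM}, premise (a) is taken to hold for every channel. The next theorem shows that both the premise and the conclusion can fail. Below, $e_j$ denotes a standard basis vector.

\begin{thm}
\label{thm:counter}
Let $K=3$, with unit power per TX antenna.
\begin{enumerate}
\item Let $M=2$ and $G_k=\bigl(\cos\frac{2\pi(k-1)}{3},\,\sin\frac{2\pi(k-1)}{3}\bigr)^{\mathsf T}$. The r-core and the m-core are empty for all $N_0\leq1/3$. Appending zero rows gives the same conclusion for every $M\geq2$.
\item Let $M=4$ and $G_k=\frac{1}{\sqrt2}[\,e_k+e_4,\ e_k-e_4\,]$. All four cores are empty for all sufficiently small $N_0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) A lone single-antenna user always transmits at full power. In the partition $\{\{1\},\{2,3\}\}$, this gives $A_{\{1\}}=e_1e_1^\dagger$. Let the pair put its power $2$ on the input $(1,-1)/\sqrt2$, which respects PP. Then $A_{\{2,3\}}=3e_2e_2^\dagger$ and $Z=\diag(N_0+1,N_0+3)$. The matrix $H_{\{2,3\}}^\dagger Z^{-1}H_{\{2,3\}}$ has eigenvalue $\frac{3/2}{N_0+3}$ on $(1,-1)$ and the smaller eigenvalue $\frac{1/2}{N_0+1}$ on $(1,1)$. By Lemma~\ref{lem:NE}, these are the unique NE received covariances. User $1$ earns $\log(1+\gamma)$ and the pair earns $\log(1+3\gamma)\geq\log10$.

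If the pair splits, then $HH^\dagger=\frac32I$ shows that each user has signal to interference and noise ratio $1/(N_0+\frac12)<2$. The two would earn less than $\log9$ in total, so rational outsiders merge. By rotational symmetry, both cores require $x_k\geq\log(1+\gamma)$ for all $k$.

On the other hand, $\Tr(HQH^\dagger)\leq\frac92$ for the GC, so $V\leq2\log(1+\frac94\gamma)$ by the AM--GM inequality. This is less than $3\log(1+\gamma)$, because for $\gamma\geq3$
\[
(1+\gamma)^3-(1+\tfrac94\gamma)^2=\gamma\bigl(\gamma^2-\tfrac{33}{16}\gamma-\tfrac32\bigr)>0.
\]

2) The matrix $G_k$ maps the inputs $a=(1,1)/\sqrt2$ and $b=(1,-1)/\sqrt2$ to $e_k$ and $e_4$. Let $N_0\leq1$, and put $s=\frac43-\frac{N_0}{6}$ and $t=\frac43+\frac{N_0}{3}$, so that $s,t>1$ and $2s+t=4$. In the partition $\{\{1,2\},\{3\}\}$, let user $3$ put power $2$ on $a$. Let the pair put power $s$ on each of $(a,0)$ and $(0,a)$, and power $t$ on $(b,b)/\sqrt2$. Every antenna uses unit power, and
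\[
Z=N_0I+\diag(s,s,2,2t).
\]
The three inputs used by the pair are eigenvectors of $H_{\{1,2\}}^\dagger Z^{-1}H_{\{1,2\}}$ with the common eigenvalue $\frac{1}{N_0+s}=\frac{2}{N_0+2t}$, and the fourth eigenvalue is $0$. For user $3$, the eigenvalue $\frac{1}{N_0+2}$ on $a$ exceeds the eigenvalue $\frac{1}{N_0+2t}$ on $b$. So this profile is an NE.

Every NE has the same $Z$. Only user $3$ reaches the third RX antenna, and $\Tr A_{\{3\}}\leq2$, so every NE has $A_{\{3\}}=2e_3e_3^\dagger$. The pair thus meets no interference and earns at least $3\log(1+\gamma)$. By symmetry, so does each pair. Since $V\leq4\log\gamma+O(1)$ and $3\cdot3>2\cdot4$, test (\ref{e:test}) applies for large $\gamma$.
\end{IEEEproof}

Thus the high SNR claim for the r-core holds for all channels exactly when $M=1$, and choosing another of the four cores does not restore it in general. It does survive when the RX can separate all TX antennas. The following result is not needed for Table~\ref{table:summary}. It covers almost every channel with $M\geq n$, where $n=\sum_kn_k$.

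\begin{prop}
\label{prop:rank}
Suppose that $H$ has rank $n$ and that $H_S^\dagger H_{\K\setminus S}\neq0$ for all $\emptyset\neq S\subsetneq\K$. Under SP or PP, a strongly stable allocation exists for all sufficiently small $N_0$.
\end{prop}
\begin{IEEEproof}
Put $E=N_0(H^\dagger H)^{-1}$, and write $[\cdot]_S$ for the principal block belonging to $S$. For every $Q\succeq0$,
\[
\det(I+\gamma HQH^\dagger)=\det(Q+E)/\det E.
\]
Let $Q=\diag(Q_S,Q')$ be the joint transmit covariance at an NE, where $Q'$ belongs to the outsiders. For some fixed $\epsilon>0$, the matrix $\epsilon I$ is feasible in every partition, so Lemma~\ref{lem:NE} gives $\det(Q+E)\geq\epsilon^n$. As $Q$ is bounded and $E=O(N_0)$, the eigenvalues of $Q$ stay away from $0$. Hence $\log\det(Q+E)=\log\det Q+O(N_0)$. Taking a Schur complement gives $\det(\diag(0,Q')+E)\geq\det[E]_S\det Q'$. Therefore
\begin{equation}
v(S;T)\leq\log\det Q_S-\log\det[E]_S+O(N_0).
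\label{e:zf}
\end{equation}

Under PP, let $z_k=\sum_j\log P_{k,j}$. Under SP, let $z_k=n_k(\log\theta-1)+P_k/\theta$, where $\theta=P_\K/n$. Then $\log\det Q_S\leq z(S)$, by Hadamard's inequality or by $\log\lambda\leq\log\theta-1+\lambda/\theta$, respectively. Moreover $z(\K)=\log\det\Theta$, where $\Theta=\diag(P_{k,j})$ or $\Theta=\theta I$ is feasible for the GC. Define
\[
x_k=z_k-\Tr[\log E]_{\{k\}}.
\]
Then $x(\K)=\log\det\Theta-\log\det E\leq V$, and (\ref{e:zf}) gives
\[
x(S)-v(S;T)\geq\delta_S-O(N_0),\qquad\delta_S=\log\det[E]_S-\Tr[\log E]_S .
\]
The number $\delta_S$ does not depend on $N_0$. Let $(u_i)$ be an orthonormal eigenbasis of $[E]_S$, padded with zeros. Jensen's inequality gives $\log(u_i^\dagger Eu_i)\geq u_i^\dagger(\log E)u_i$, with equality only if $u_i$ is an eigenvector of $E$. Equality for all $i$ would make $E$ block diagonal with respect to $S$, and so force $H_S^\dagger H_{\K\setminus S}=0$. Thus $\delta_S>0$ for all $\emptyset\neq S\subsetneq\K$. Giving the surplus $V-x(\K)$ to any user completes the proof.
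\end{IEEEproof}

\subsection{Discussion}
With one RX antenna, a departing coalition cannot avoid the signals of the other users, and this is why SUD enforces cooperation at high SNR. With several antennas, it is in the outsiders' own interest to steer away from the departing coalition. In the first example of Theorem~\ref{thm:counter}, each of three users can in this way claim one of only two spatial dimensions. That example has $n=M+1$, so Proposition~\ref{prop:rank} cannot allow even one more TX antenna than the rank of $H$.

\section{Conclusions}
\label{sec:conclusions}
The valid parts of the stability classification in \cite{YJM} follow from explicit allocations and one sum of core constraints. At low SNR, the allocation (\ref{e:alloc}) is stable for both receivers and both power constraints. At high SNR, SIC can be unstable even with time sharing, although equal division is stable for the approximate time sharing utility. SUD is stable at high SNR for one RX antenna and for the full column rank channels of Proposition~\ref{prop:rank}, but not for all MIMO channels. We do not characterize the remaining channels for which it is stable.

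\end{document}
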